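\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{algorithmic}
\usepackage{algorithm}

\title{A Short Proof for Quantum Testing Against a Known Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\rule{2mm}{2mm}}
\newenvironment{proof}{\par\noindent{\bf Proof.}\quad}{\hfill $\qed$\par\medskip}

\newcommand{\QMean}{\mathrm{QMean}}
\newcommand{\PP}{{\cal P}}
\newcommand{\QQ}{{\cal Q}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty, Fischer, Matsliah, and de Wolf~\cite{CFMW} proved that $O(m^{1/3}\log^2 m\log\log m/\epsilon^5)$ quantum queries suffice to decide whether an unknown distribution on $m$ elements equals a known one or has $L_1$-distance at least $\epsilon$ from it. We give a short proof of this theorem, with the bound $O(m^{1/3}/\epsilon^2)$.

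Earlier proofs reduce the problem to testing uniformity, and then give special treatment to elements of large probability. We need neither step. The tester draws one classical sample and makes one call to quantum counting, which estimates the average likelihood ratio of the sample. This average is exactly $1$ if the distributions are equal. If they are far apart, comparing it with the geometric mean shows that it is likely to be at least $1+\Omega(\epsilon^2)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Testing probability distributions is one of the basic tasks in property testing for which quantum queries give a polynomial speed-up~\cite{BHH,CFMW,CKO}. The quantum ingredient in these results is a standard estimation routine, and most of the work lies in the classical argument around it. In this paper we simplify that argument for the main theorem of~\cite{CFMW}.

\subsection{Distribution Testing}

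Write $[n]=\{1,\dots,n\}$. A function $f:[n]\to[m]$ represents the distribution $\PP_f(j)=|f^{-1}(j)|/n$ on $[m]$. In the \textbf{known-unknown} testing problem, the tester receives $n$, $m$, a distance $\epsilon\in(0,2]$, the full table of a function $g:[n]\to[m]$, and an oracle for $f:[n]\to[m]$. With probability at least $2/3$, it must
\begin{itemize}
\item accept if $\PP_f=\PP_g$;
\item reject if $\norm{\PP_f-\PP_g}_1=\sum_j|\PP_f(j)-\PP_g(j)|\geq\epsilon$.
\end{itemize}
For constant $\epsilon$, the classical query complexity is about $\sqrt m$~\cite{BFF}.

\subsection{Testing with Quantum Queries}

Chakraborty, Fischer, Matsliah, and de Wolf~\cite[Theorem~1.1]{CFMW} solved this problem with
$$
O\left(\frac{m^{1/3}\log^2 m\log\log m}{\epsilon^5}\right)
$$
quantum queries, and showed that the exponent $1/3$ cannot be improved. We prove their upper bound in the following stronger form.

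\begin{theorem}\label{thm:main}
For all $n$, $m$ and $\epsilon\in(0,2]$, the known-unknown testing problem has quantum query complexity
$$
O\left(\frac{m^{1/3}}{\epsilon^{4/3}}+\frac{m^{1/4}}{\epsilon^2}\right),
$$
and in particular $O(m^{1/3}/\epsilon^2)$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. It imports one result, the quantum counting theorem of Brassard, H{\o}yer, Mosca, and Tapp~\cite{BHMT}, which is also the quantum tool of~\cite{CFMW}.

The idea is as follows. Draw $X_1,\dots,X_t$ from the unknown distribution $\PP$, and let $\QQ$ be the known one. Quantum counting can estimate the arithmetic mean of the ratios $\PP(X_i)/\QQ(X_i)$. A few large ratios can give this mean a large variance. However, we only need to bound it from below, and it is at least the geometric mean. The product of the ratios is the ordinary likelihood ratio of the whole sample, whose lower tail is controlled by one application of Markov's Inequality.

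\subsection{Comparison with Earlier Proofs}

The earlier proofs of an $m^{1/3}$ bound that we know of have two parts.
\begin{itemize}
\item \textbf{Reduction to uniformity.} In~\cite{CFMW}, the known distribution is cut into $O(\log m/\epsilon)$ nearly uniform buckets. An amplified, tolerant uniformity tester is run on the conditional distributions, and a classical tester checks the weights of the buckets. Goldreich~\cite{Gol} later found a black-box reduction, which mixes with the uniform distribution, rounds the probabilities, and splits each element into pieces of equal weight.

\item \textbf{Analysis of a uniformity tester.} The obstacle here is the presence of elements with probability far above $1/m$. In~\cite{CFMW}, probabilities are truncated at $3/m$, the truncated expectation is bounded in two cases, and Hoeffding's Inequality is applied. Bravyi, Harrow, and Hassidim~\cite{BHH} distinguish three cases according to the total weight of the heavy elements. Canonne, Kothari, and O'Donnell~\cite{CKO} separate heavy from light elements and relate the variance of their statistic to its mean, so that the mean estimator of~\cite{KO} applies.
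\end{itemize}
The shortest previous route we know is Goldreich's reduction followed by the uniformity tester of~\cite{CFMW} or~\cite{CKO}. Of the first part we keep only the mixing step. The case analysis of the second part is replaced by Lemma~\ref{lem:far}, which treats all elements alike and holds for every known distribution.

Our contribution is the proof and not the bound: together with~\cite{LWL}, the work~\cite{CKO} already gives $O(\min\{m^{1/3}/\epsilon^{4/3},\sqrt m/\epsilon\})$ queries. Several ingredients are also borrowed. Sampling classically and then estimating the weight of the sample is the plan of~\cite{BHH,CFMW}, in the spirit of the collision algorithm of~\cite{BHT}. When the known distribution is uniform, our statistic is that of~\cite{CKO} plus~$1$; that paper also rejects samples with too many repetitions, and uses Hellinger distance. A classical relative is the bipartite collision tester of~\cite{DGKR}. Dividing by the known probabilities is the usual $\chi^2$ weighting (see~\cite{ADK}), and the tail bound for a product of likelihood ratios is the classical Bhattacharyya--Chernoff bound~\cite{Bha,Che}. What appears to be new is to bring that bound to this problem through the arithmetic-geometric mean inequality, and so to test against the known distribution directly.

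\section{Preliminaries}

We write $U$ for the uniform distribution on $[m]$. For any function $F$ from a finite set to $[m]$, we write $\PP_F$ for the distribution of its value on a uniformly random input.

\subsection{Mixing}\label{sec:mixing}

As in the first step of~\cite{Gol}, we work with
$$
\PP=\tfrac12(\PP_f+U)\qquad\mbox{and}\qquad\QQ=\tfrac12(\PP_g+U).
$$
Both give every element probability at least $1/(2m)$, and $\norm{\PP-\QQ}_1=\frac12\norm{\PP_f-\PP_g}_1$. The probabilities $\QQ(j)$ are rational and known to the tester. Also $\PP=\PP_F$, where $F:\{0,1\}\times[n]\times[m]\to[m]$ is defined by $F(0,x,y)=f(x)$ and $F(1,x,y)=y$.

\subsection{Quantum Queries and Approximate Counting}

A quantum query to $f$ applies the unitary $\ket{x}\ket{b}\mapsto\ket{x}\ket{b\oplus f(x)}$. Operations that do not depend on $f$ are free. A query to $F$ costs two queries to $f$, one to compute $f(x)$ and one to erase it.

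\begin{theorem}[{\cite[Theorem~13]{BHMT}}]\label{thm:count}
Let $h$ be a Boolean function on a finite set, given by an oracle, and let $a$ be the fraction of inputs on which $h$ equals $1$. For every integer $q\geq1$, there is a quantum algorithm that makes $O(q)$ queries to $h$ and outputs $a'\in[0,1]$ such that
$$
|a'-a|\leq\frac{2\pi\sqrt{a(1-a)}}{q}+\frac{\pi^2}{q^2}
$$
with probability at least $8/\pi^2>0.81$.
\end{theorem}

We use a standard restatement for weighted sums. Passing to square roots makes the error independent of the quantity being estimated.

\begin{lemma}\label{lem:mean}
Let $W$ be a positive integer and $\delta\in(0,1]$. Let $w:[m]\to[0,W]$ be an explicit function with rational values, and put $\mu=\sum_j\PP_F(j)w(j)$. There is a quantum algorithm $\QMean(F,w,W,\delta)$ that makes $O(\sqrt W/\delta)$ queries to $F$ and, with probability at least $0.81$, outputs a number $s$ with $|s-\sqrt\mu|\leq\delta$.
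\end{lemma}

\begin{proof}
Let $D$ be a common denominator of the values of $w$. For $z$ in the domain of $F$ and $r\in[DW]$, let $h(z,r)=1$ iff $r\leq Dw(F(z))$. A query to $h$ costs two queries to $F$, and $h$ equals $1$ on a fraction $a=\mu/W$ of its inputs. Apply Theorem~\ref{thm:count} with $q=\lceil3\pi\sqrt W/\delta\rceil$ and output $s=\sqrt{Wa'}$.

Put $\eta=\pi/q$. With probability at least $0.81$ we have $|a'-a|\leq2\eta\sqrt a+\eta^2$. This implies $|\sqrt{a'}-\sqrt a|\leq3\eta$: the claim is immediate if $\sqrt{a'}+\sqrt a\leq\eta$, and otherwise it follows on dividing by $\sqrt{a'}+\sqrt a$. Hence $|s-\sqrt\mu|\leq3\eta\sqrt W\leq\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Testing Closeness to a Known Distribution}

Let $\PP$, $\QQ$ and $F$ be as in Section~\ref{sec:mixing}. The tester is Algorithm~\ref{alg:test}, with parameters
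$$
\gamma=\frac{\epsilon^2}{64},\qquad
t=\left\lceil\frac2\gamma+\frac{m^{1/3}}{\gamma^{2/3}}\right\rceil,\qquad
W=\left\lceil\frac{2m}{t}+3\sqrt m\right\rceil.
$$

\begin{algorithm}[ht]
\caption{(Decides whether $\PP_f$ equals $\PP_g$ or is $\epsilon$-far from it.)}
\label{alg:test}
\begin{algorithmic}[1]
\STATE draw independent samples $X_1,\dots,X_t$ from $\PP$, by querying $F$ on random inputs
\STATE for each $j\in[m]$, set $N_j\gets|\{i\mid X_i=j\}|$ and $w(j)\gets N_j/(t\QQ(j))$
\STATE \textbf{if} $w(j)>W$ for some $j$ \textbf{then} REJECT and halt \label{line:check}
\STATE $s\gets\QMean(F,w,W,\gamma/3)$
\STATE \textbf{if} $s\leq1+\gamma/2$ \textbf{then} ACCEPT \textbf{else} REJECT
\end{algorithmic}
\end{algorithm}

The number of queries to $f$ is
$$
O\left(t+\frac{\sqrt W}{\gamma}\right)
=O\left(t+\frac{\sqrt{m/t}}{\gamma}+\frac{m^{1/4}}{\gamma}\right)
=O\left(\frac{m^{1/3}}{\epsilon^{4/3}}+\frac{m^{1/4}}{\epsilon^2}\right).
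$$
For correctness, observe that $s$ is an estimate of $\sqrt\mu$, where
\begin{equation}\label{eq:mu}
\mu=\sum_{j=1}^m\PP(j)w(j)=\frac1t\sum_{i=1}^t\frac{\PP(X_i)}{\QQ(X_i)}.
\end{equation}
We need one fact about the sample for each side of the promise.

\begin{lemma}\label{lem:equal}
If $\PP=\QQ$, then $\Pr[\max_j w(j)>W]\leq1/9$.
\end{lemma}

\begin{lemma}\label{lem:far}
If $\norm{\PP-\QQ}_1\geq\epsilon/2$, then $\Pr[\sqrt\mu\leq1+\gamma]\leq e^{-2}$.
\end{lemma}

These are proved in the next two subsections; first we deduce the theorem. For every sample that passes Line~\ref{line:check}, Lemma~\ref{lem:mean} applies. So the probability that $\QMean$ is called and errs by more than $\gamma/3$ is at most $0.19$.
\begin{itemize}
\item Suppose $\PP_f=\PP_g$. Then $\mu=1$ for every sample, by~(\ref{eq:mu}). The tester can reject only in Line~\ref{line:check} or because $\QMean$ errs by more than $\gamma/3$. By Lemma~\ref{lem:equal}, it rejects with probability at most $1/9+0.19<1/3$.

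\item Suppose $\norm{\PP_f-\PP_g}_1\geq\epsilon$. The tester can accept only if $\sqrt\mu\leq1+\gamma$ or $\QMean$ errs by more than $\gamma/3$. By Lemma~\ref{lem:far}, it accepts with probability at most $e^{-2}+0.19<1/3$.
\end{itemize}
This proves Theorem~\ref{thm:main}.\hfill$\qed$

\subsection{Proof of Lemma~\ref{lem:equal}}

Fix $j$. Since $2m\QQ(j)\geq1$, the event $w(j)>W$ implies $N_j>1+3\sqrt m\,t\QQ(j)$, and hence
$$
N_j(N_j-1)>9m\,t^2\QQ(j)^2.
$$
The left-hand side counts ordered pairs of distinct indices $i,i'$ with $X_i=X_{i'}=j$, so its expectation is $t(t-1)\QQ(j)^2$. By Markov's Inequality, $\Pr[w(j)>W]\leq1/(9m)$. Now sum over $j\in[m]$.\hfill$\qed$

\subsection{Proof of Lemma~\ref{lem:far}}

Let $B=\sum_j\sqrt{\PP(j)\QQ(j)}$. By Cauchy-Schwarz,
$$
\frac{\epsilon^2}{4}\leq\norm{\PP-\QQ}_1^2
\leq\sum_j\Big(\sqrt{\PP(j)}-\sqrt{\QQ(j)}\Big)^2\cdot\sum_j\Big(\sqrt{\PP(j)}+\sqrt{\QQ(j)}\Big)^2
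=4(1-B^2).
$$
Thus $B\leq\sqrt{1-4\gamma}\leq e^{-2\gamma}$. The arithmetic-geometric mean inequality applied to~(\ref{eq:mu}) gives $\mu^t\geq\prod_i\PP(X_i)/\QQ(X_i)$. As the $X_i$ are independent samples from $\PP$,
$$
\Exp\big[\mu^{-t/2}\big]\leq\prod_{i=1}^t\Exp\left[\sqrt{\frac{\QQ(X_i)}{\PP(X_i)}}\,\right]=B^t\leq e^{-2\gamma t}.
$$
By Markov's Inequality and $t\geq2/\gamma$,
$$
\Pr\big[\sqrt\mu\leq1+\gamma\big]
=\Pr\big[\mu^{-t/2}\geq(1+\gamma)^{-t}\big]
\leq(1+\gamma)^te^{-2\gamma t}\leq e^{-\gamma t}\leq e^{-2},
$$
as claimed.\hfill$\qed$

\section{Smaller Distances}\label{sec:small}

This section is not needed for Theorem~\ref{thm:main}. That theorem matches the bound $O(m^{1/3}/\epsilon^{4/3})$ of~\cite{CKO} when $\epsilon\geq m^{-1/8}$. Counting $k$-tuples in place of pairs widens this range.

\begin{theorem}\label{thm:k}
For every integer $k\geq2$, the known-unknown testing problem has quantum query complexity $O\big((km)^{1/3}/\epsilon^{4/3}+m^{1/(2k)}/\epsilon^2\big)$, with an absolute implied constant.
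\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:test} with
$$
t=\left\lceil\frac2\gamma+\frac{(km)^{1/3}}{\gamma^{2/3}}\right\rceil,\qquad
W=\left\lceil\frac{2(k-1)m}{t}+(9m)^{1/k}\right\rceil.
$$
The cost $O(t+\sqrt W/\gamma)$ is as stated, and only Lemma~\ref{lem:equal} has to be checked again. If $w(j)>W$, then $N_j>k-1+(9m)^{1/k}t\QQ(j)$, so
$$
N_j(N_j-1)\cdots(N_j-k+1)>9m\,(t\QQ(j))^k.
$$
The left-hand side counts ordered $k$-tuples of distinct indices whose samples all equal $j$. When $\PP=\QQ$, its expectation is at most $(t\QQ(j))^k$. Markov's Inequality and a sum over $j$ again give $1/9$.
\end{proof}

If $\epsilon\geq m^{-1/2+\alpha}$ for a fixed $\alpha>0$, then a constant $k\geq3/(4\alpha)$ gives $O(m^{1/3}/\epsilon^{4/3})$ queries. For all $\epsilon\geq m^{-1/2}$, the choice $k=2+\lceil\log m\rceil$ gives $O((m\log m)^{1/3}/\epsilon^{4/3})$.

\section{Summary and Open Problems}

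We proved the main theorem of~\cite{CFMW} for every known distribution and every $\epsilon$, without its logarithmic factors and with a better dependence on $\epsilon$. Apart from quantum counting, the proof uses Cauchy-Schwarz, the arithmetic-geometric mean inequality, and Markov's Inequality twice.

We have not recovered the later bound of~\cite{CKO} in its whole range. Near $\epsilon=m^{-1/2}$, Section~\ref{sec:small} loses a factor $(\log m)^{1/3}$, because the cost of $\QMean$ depends on the largest weight $w(j)$. For smaller $\epsilon$, the $O(\sqrt m/\epsilon)$ tester of~\cite{LWL} is better than ours. Can the logarithmic loss be removed by an equally short argument that uses only quantum counting?

\end{document}
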